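\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\newcommand{\code}[1]{\text{\upshape\ttfamily #1}}
\newcommand{\ITER}[1]{\code{iter}(#1)}
\newcommand{\HAVOC}{\code{havoc}}
\newcommand{\pre}[2]{\mathit{wp}(#1 \mid #2)}
\newcommand{\step}{\mathit{step}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Done}{\mathit{Done}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Ready}{\mathit{Ready}}
\newcommand{\nxt}{{\circ}\,}
\newcommand{\nxtn}[1]{{\circ}^{#1}\,}
\newcommand{\eventually}{\lozenge\,}
\newcommand{\always}{\Box\,}
\newcommand{\until}{\mathrel{\mathcal{U}}}
\newcommand{\xuntil}{\mathrel{\mathcal{U}^+\!}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\strat}{\mathcal{S}}
\newcommand{\vx}{\overline{x}}
\newcommand{\va}{\overline{a}}
\newcommand{\vb}{\overline{b}}
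\newcommand{\vy}{\overline{y}}
\newcommand{\vz}{\overline{z}}
\newcommand{\eoe}{\hfill$\blacksquare$}
\renewcommand{\phi}{\varphi}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Stratified Coinduction for \\ Programs with Linear Temporal Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ernst's weakest precondition calculus for temporal contracts is complete
relative to the (co-)induction principles that are supplied for the loops.
We show that his three principles, however composed, fail on a loop with three actions,
and we replace them by a single principle, stratified coinduction.
Provided that each loop iteration executes an action,
it yields exact weakest preconditions for all contracts
with $n$ coinductive claims for a loop with $n$ actions.
Over finite data, $n$ claims in plain LTL suffice for every correct plain LTL contract.
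Both bounds are optimal.
Over arithmetic, for the infinite runs of a command and contracts with only rigid quantifiers,
a well-founded family of claims makes all verification conditions
provable by first-order reasoning from the background theory and two laws for until.
None of these results needs ghost code.
\end{abstract}

\section{Introduction}

An auto-active verifier asks its user for a hint at every loop and derives the rest.
Its designer has to decide in advance which kinds of hints to support.
For state-based specifications the answer is an invariant and a measure.
For temporal specifications the answer is less clear,
because inductive and coinductive arguments are nested
and a property may span many iterations.

Ernst~\cite{ernst} gives a weakest precondition calculus
in which a loop is annotated with a temporal formula and a \emph{hypothesis},
that is, a principle of induction or coinduction.
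He supplies hypotheses for measures, for~$\lozenge$ and for~$\Box$, and an operator to compose them.
His main theorem states that the calculus computes the weakest precondition.
Its completeness half encodes each loop as a formula and chooses a hypothesis to fit that encoding.
This leaves three questions.
Which hypotheses does a tool have to offer?
Can annotations stay in plain LTL, where the encoding is unavailable?
And can the verification conditions, which are temporal formulas,
be proved without an oracle for temporal logic?

The \textbf{contribution} of this paper is one hypothesis that addresses all three.
An annotation is an ordered family of claims $\alpha \Rightarrow \always\phi$, called \emph{strata}.
Each is proved by coinduction, with the lower ones available as lemmas at the end of the iteration.
For programs in which each loop iteration executes an action, we prove the following.
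\begin{enumerate}
\item Over any data domain, each program has one annotation that gives the exact weakest precondition for all contracts.
It uses no measure and at most $n$ strata for a loop with $n$ actions (Theorem~\ref{thm:exact}).
\item Over a finite data domain, every correctness statement in plain LTL has a proof with plain LTL annotations.
Again $n$ strata suffice, however large the contract and the domain are (Theorem~\ref{thm:plain}).
\item Over arithmetic, every contract with only rigid quantifiers that holds on the infinite runs of a command
has a proof that needs no temporal oracle.
Here the strata form a definable well-founded order (Theorem~\ref{thm:fo}).
\item The three hypotheses of~\cite{ernst} and their compositions are incomplete,
even with arbitrary annotations and a temporal oracle (Theorem~\ref{thm:library}).
The bound $n$ in the first two results is optimal for every~$n$ (Theorem~\ref{thm:lower}).
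\end{enumerate}

The \textbf{scope} of this paper is the existence of proofs for sequential programs as they are written,
without added ghost code or location variables.
We bound the number of strata, not the size of their formulas.
As with the measures in~\cite{ernst}, well-foundedness of an infinite order is a side condition.
The proofs have not been mechanized.

\section{Preliminaries and Motivation}
\label{sec:prelim}

Fix a first-order background structure $\mathfrak A$ with distinct constants $0$ and $1$.
A \emph{state} gives values to the \emph{flexible} variables $x,y$,
while \emph{rigid} variables $a,b,z$ do not change over time.
A \emph{trace} $\sigma=\sigma_0\sigma_1\dots$ is an infinite sequence of states,
and $\sigma^i$ is its suffix from position~$i$.
With $P$ ranging over atomic formulas, the syntax is that of~\cite{ernst}:
\begin{align*}
\textbf{formulas}\quad \phi,\psi &\Coloneqq P \mid \lnot\phi \mid \phi\land\psi \mid \nxt\phi \mid \phi\until\psi
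   \mid \exists z.\,\phi \mid \exists y.\,\phi \\
\textbf{commands}\quad c &\Coloneqq A \mid c_1;c_2 \mid c_1\sqcup c_2 \mid \ITER{c} \\
\textbf{programs}\quad \kappa &\Coloneqq \phi \mid c;\kappa
\end{align*}
A flexible quantifier $\exists y$ chooses a value at every position.
A formula is \emph{first-order} if it has no flexible quantifiers, and \emph{plain} if it has no quantifiers.
We cancel double negations and abbreviate
$\eventually\phi = \true\until\phi$,
$\always\phi=\lnot\eventually\lnot\phi$, and
$\phi\xuntil\psi=\phi\land\nxt(\phi\until\psi)$.
A flexible variable $y$ used as a formula stands for $y=1$.
A \emph{placeholder}~$\omega$ is a fresh variable used in this way.

An action $A$ is given by a formula $\step_A(\va,\vx)$ of $\mathfrak A$
that relates the old values $\va$ to the new values $\vx$.
It does not constrain other variables.
Programs make \emph{action moves} from $A;\kappa$ to $\kappa$ and \emph{silent moves}
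\begin{align*}
(c_1\sqcup c_2);\kappa &\to c_i;\kappa &
(c_1;c_2);\kappa &\to c_1;(c_2;\kappa) \\
\ITER{c};\kappa &\to \kappa &
\ITER{c};\kappa &\to c;(\ITER{c};\kappa).
\end{align*}
The finitely many programs reachable from $\kappa$ are its \emph{locations}.
A \emph{run} on $\sigma$ is a sequence of moves whose actions $A_0,A_1,\dots$ satisfy $\step_{A_i}(\sigma_i,\sigma_{i+1})$.
A trace $\sigma$ satisfies $\kappa$ if some run from $\kappa$ on $\sigma$ has infinitely many actions,
or ends after $m$ actions in a formula that holds on $\sigma^m$.
Thus $c;\false$ describes the infinite runs of~$c$.
Terminating runs can be included by appending a loop that stutters.

Throughout, loops are \emph{guarded}: every path through a loop body contains an action.
This holds for while loops, whose test is an action.
A loop \emph{has $n$ actions} if its body contains $n$ occurrences of actions, counting those in inner loops.

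A \emph{trace property} $\tau$ is any set of traces, and may be used in place of a formula.
We write $\models$ for entailment under all values of the rigid variables, and $\equiv$ for equivalence.
Program $\kappa$ is \emph{correct} for a \emph{contract} $\psi$ if $\kappa\models\psi$.
The formulas that the user supplies have no free rigid variables, apart from declared parameters.

\begin{definition}[Hypothesis~\cite{ernst}]
A function $\hyp$ on trace properties is a \emph{hypothesis} for $\iota$
if $\tau\models\hyp(\tau)\Rightarrow\iota$ implies $\tau\models\iota$, for every $\tau$.
\end{definition}
The hypotheses provided in~\cite{ernst} are
\begin{align*}
\mathcal M(\tau) &= \exists z.\ z=\delta\land\always(\delta<z\land\tau\Rightarrow\iota)
   && \text{for a measure $\delta$ on states,}\\
\mathcal C(\tau) &= \lnot\big(\phi\mathrel{\mathcal W^+\!}(\alpha\land\tau)\big)
   && \text{for } \iota\equiv(\alpha\Rightarrow\always\phi),\\
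\mathcal I(\tau) &= \phi\mathrel{\mathcal R^+\!}(\tau\Rightarrow\gamma)
   && \text{for } \iota\equiv(\eventually\phi\Rightarrow\gamma),
\end{align*}
where $\phi\mathrel{\mathcal W^+\!}\psi=(\phi\xuntil\psi)\lor\always\phi$
and $\phi\mathrel{\mathcal R^+\!}\psi=\lnot(\lnot\phi\xuntil\lnot\psi)$.
They can be composed by
$(\hyp_1\triangleright\hyp_2)(\tau)=\hyp_1(\tau)\land\hyp_2(\tau\land\hyp_1(\tau))$.

\begin{example}[Periodic Reset]
\label{ex:reset}
Let $c_n$ consist of $n-1$ copies of $\HAVOC~x$ followed by $x\coloneqq0$. Then
\[ \ITER{c_3};\false \ \models\ \nxtn{9}(x=0). \]
The natural argument shows that $x=0$ after three steps, hence after six, hence after nine.
Each claim uses the previous one at the next loop head.
No measure records this progress, since the state at the loop head need not change.
Theorem~\ref{thm:library} shows that $\mathcal C$ and $\mathcal I$ do not help either. \eoe
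\end{example}

\section{Weakest Precondition Calculus}
\label{sec:wp}

We use Ernst's rules with two adjustments.
The rule for actions stores the old state in rigid variables and keeps a $\circ$,
where~\cite{ernst} primes the remaining trace.
This lets us compare the result with $\kappa\Rightarrow\psi$ on each single trace.
The premises for loops are stated as validities, where~\cite{ernst} quantifies universally.

\begin{algorithm}[Temporal Unfolding]
\upshape
Give each flexible variable $y$ a fresh rigid copy $a_y$, and let $\va$ be the copies of $\vx$.
The operator $\partial$ commutes with $\lnot$, $\land$ and rigid quantifiers, and
\begin{align*}
\partial P &= P[\va/\vx] &
\partial(\phi\until\psi) &= \partial\psi\lor\big(\partial\phi\land(\phi\until\psi)\big)\\
\partial(\nxt\phi) &= \phi &
\partial(\exists y.\,\phi) &= \exists a_y.\,\exists y.\ \partial\phi.
\end{align*}
\end{algorithm}
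By induction on $\psi$, a trace $\sigma$ satisfies $\psi$ iff
$\sigma^1$ satisfies $\partial\psi$ when $\va$ has the values of $\vx$ in $\sigma_0$.

\begin{algorithm}[Verification Conditions]
\upshape
An \emph{annotation} assigns to each loop a formula $\iota$, a hypothesis $\hyp$ for $\iota$, and a placeholder $\omega$.
It determines
\begin{align}
\pre{\phi}{\psi} &= (\phi\Rightarrow\psi) \label{wp:stop}\\
\pre{(c_1\sqcup c_2);\kappa}{\psi} &= \pre{c_1;\kappa}{\psi}\land\pre{c_2;\kappa}{\psi} \label{wp:choice}\\
\pre{(c_1;c_2);\kappa}{\psi} &= \pre{c_1;(c_2;\kappa)}{\psi} \label{wp:seq}\\
\pre{A;\kappa}{\psi} &= \forall\va.\ \va=\vx\Rightarrow
     \nxt\pre{\kappa}{\step_A(\va,\vx)\Rightarrow\partial\psi} \label{wp:atom}\\
\pre{\ITER{c};\kappa}{\psi} &= (\iota\Rightarrow\psi). \label{wp:iter}
\end{align}
In~\eqref{wp:atom}, $\vx$ lists the free flexible variables of $A$ and $\psi$.
The value~\eqref{wp:iter} is defined only if
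$\pre{\kappa}{\iota}$ and $\pre{c;\omega}{\hyp(\omega)\Rightarrow\iota}$ are defined and valid.
\end{algorithm}
The recursion terminates because each call has fewer command constructors.
Induction on programs will refer to this number.
An annotation is a \emph{proof} of $\kappa\models\psi$ if $\pre{\kappa}{\psi}$ is defined and valid.
The \emph{verification conditions} are the implications produced by \eqref{wp:stop} and \eqref{wp:iter} anywhere in the recursion.
Since $\forall\va.\ \va=\vx\Rightarrow\nxt\Phi$ is valid iff $\Phi$ is,
an annotation is a proof iff all its verification conditions are valid.

\begin{definition}[Stratification]
A \emph{stratification} consists of finitely many pairs of formulas $\alpha_k(\vz),\phi_k(\vz)$ with rigid parameters $\vz$,
and a well-founded strict partial order $\prec$, definable in $\mathfrak A$,
on the \emph{strata} $s=(k,\vz)$. It determines
\begin{align*}
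\iota_s &= (\alpha_s\Rightarrow\always\phi_s), \qquad \iota=\forall s.\ \iota_s,\\
\strat(\tau) &= \exists s.\ \lnot\iota_s
   \ \land\ \lnot\nxt\eventually(\tau\land\exists s'\prec s.\ \lnot\iota_{s'})
   \ \land\ \lnot\big(\phi_s\xuntil(\alpha_s\land\tau)\big).
\end{align*}
An annotation is \emph{stratified} if every loop carries such a pair $\iota,\strat$.
\end{definition}
A quantifier over $s$ abbreviates a finite conjunction or disjunction over $k$ together with quantifiers over $\vz$.
If $\vz$ is empty, there are finitely many strata and no quantifier is introduced.
The second conjunct of $\strat$ grants the lower claims wherever $\tau$ holds later.
The third is Ernst's $\mathcal C$ for the claim $\iota_s$.

\begin{lemma}[Stratified Coinduction]
\label{lem:strat}
$\strat$ is a hypothesis for $\iota$.
\end{lemma}
\begin{proof}
Suppose $\tau\not\models\iota$.
Take a minimal $s$ such that some trace in $\tau$ violates $\iota_s$.
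Among these traces take $\sigma$ for which the first position $j$ violating $\phi_s$ is least.
The second conjunct of $\strat(\tau)$ holds on $\sigma$ by the choice of~$s$.
If the third failed, then for some $1\le m\le j$ the trace $\sigma^m$ would satisfy $\alpha_s\land\tau$
and violate $\phi_s$ at $j-m$, against the choice of $\sigma$.
So $\sigma$ witnesses $\tau\not\models\strat(\tau)\Rightarrow\iota$. \qed
\end{proof}

\begin{example}[Two Stratifications]
Example~\ref{ex:reset} is proved by $\alpha_k=\lnot\nxtn{3k}(x=0)$ and $\phi_k=\false$ with $1\prec2\prec3$.
If $\iota_k$ fails before an iteration, then $k>1$ and $\iota_{k-1}$ fails after it.

For $\ITER{x\coloneqq0;x\coloneqq1;x\coloneqq1};\false\models\always\eventually(x=0)$,
put $\iota_1=(\always(x\ne0)\Rightarrow\always\false)$ below $\iota_2=(\true\Rightarrow\always\eventually(x=0))$.
The first assignment establishes $\iota_1$.
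In the proof of $\iota_2$ we may assume $\iota_1$ at the end of the iteration.
Then $\eventually(x=0)$ holds throughout the iteration, as the coinduction requires. \eoe
\end{example}

\section{Soundness and Completeness}
\label{sec:theory}

Soundness follows the argument of~\cite{ernst}.
We record it together with two facts that the lower bounds will use.

\begin{lemma}[Soundness]
\label{lem:sound}
Let the hypotheses be composed from $\strat,\mathcal M,\mathcal C,\mathcal I$.
If $\pre{\kappa}{\psi}$ is defined, then it entails $\kappa\Rightarrow\psi$.
Moreover, each loop $\ITER{c}$ with annotation $\iota,\hyp,\omega$ then satisfies $c;\iota\models\iota$ and
\begin{equation}
c;\tau\ \models\ \hyp(\tau)\Rightarrow\iota
\qquad\text{for all $\tau$ that do not depend on $\omega$.} \label{eq:step}
\end{equation}
\end{lemma}
\begin{proof}
By induction on $\kappa$.
Rules \eqref{wp:stop}--\eqref{wp:atom} are monotone in their recursive calls,
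and they become equivalences when each $\pre{\kappa'}{\psi'}$ is read as $\kappa'\Rightarrow\psi'$.
For $L=\ITER{c};\kappa'$, induction gives $\kappa'\models\iota$ and $c;\omega\models\hyp(\omega)\Rightarrow\iota$.
Letting $\omega$ mark the positions where $\tau$ holds gives~\eqref{eq:step}.
As $L\equiv\kappa'\lor(c;L)$, we obtain $L\models\hyp(L)\Rightarrow\iota$, and so $L\models\iota$.
Finally let $\tau=\iota\lor(c;\iota)$.
Then $\tau\models\iota\lor(c;\tau)$, so $\tau\models\hyp(\tau)\Rightarrow\iota$, and so $\tau\models\iota$. \qed
\end{proof}

For completeness, consider a loop $\ITER{c}$ with $n$ actions.
Let $Q$ be the set of locations of $\ITER{c};\false$ that begin with an action, so $|Q|\le n$.
Let $Q_0\subseteq Q$ be the nonempty set of those that are silently reachable from $\ITER{c};\false$.
For states $e,e'$ put
\[ T(e,e')=\{\,((A;q),\,p)\in Q\times Q \mid \step_A(e,e')\text{ and }q\to^*p\,\}. \]

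\begin{definition}[Cover]
A \emph{cover} assigns to each trace $\sigma$ a relation $R(\sigma)$
with $T(\sigma_0,\sigma_1)\subseteq R(\sigma)\subseteq Q\times Q$.
The \emph{graph} of $\sigma$ has the vertices $\mathbb N\times Q$
and an edge from $(i,p)$ to $(i+1,p')$ whenever $(p,p')\in R(\sigma^i)$.
The \emph{deadline} $d(i,p)\in\mathbb N\cup\{\infty\}$ is the supremum of all $j$
such that some $(j,p')$ is reachable from $(i,p)$.
\end{definition}

Deadlines are unbounded, but at most $n$ of them occur at one position.
We use their relative order as the stratum.
Such comparisons come from the theory of backward deterministic automata~\cite{carton,preugschat}.

\begin{lemma}[Finite Stratification]
\label{lem:finite}
Fix a cover and a trace property $\iota$ with $c;\iota\models\iota$.
Assume that $\iota$ holds on every trace whose graph has an infinite path from $\{0\}\times Q_0$.
Then there are trace properties $\alpha_k,\phi_k$, $1\le k\le n$, and an order on the indices, such that
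\[ \iota\equiv\bigwedge\nolimits_k(\alpha_k\Rightarrow\always\phi_k)
   \qquad\text{and}\qquad c;\omega\models\strat(\omega)\Rightarrow\iota. \]
They are Boolean combinations of $\iota$ and of statements $d\le d'$ and $d<\infty$,
where $d,d'$ are among the deadlines $d(0,p)$ and $d(1,p)$, $p\in Q$.
\end{lemma}
\begin{proof}
Let $D_i$ be the set of finite values $d(i,p)$, and let $m_k(i)$ be its $k$-th largest element, if there is one.
Put $d(i)=\max_{p\in Q_0}d(i,p)$ and
\[ \alpha_k:\ \lnot\iota\ \text{ and }\ d(0)=m_k(0), \qquad\qquad \phi_k:\ m_k(0)=m_k(1), \]
where an equation is false if one side is undefined.
Let $k'\prec k$ iff $k'>k$.
The graph of $\sigma^i$ is a shifted part of the graph of $\sigma$,
so $\phi_k$ holds on $\sigma^i$ iff $m_k(i)=m_k(i+1)$.
Since $m_k(i)\ge i$, no trace satisfies $\always\phi_k$, and therefore $\lnot\iota_k\equiv\alpha_k$.
If $\iota$ fails, then $d(0)$ is finite by K\"onig's lemma, and exactly one $\alpha_k$ holds.
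This proves the equivalence.

For finite $d(i,p)$ let $H(i,p)=\{d\in D_i\mid d\ge d(i,p)\}$.
A finite deadline greater than $i$ at position $i$ is also the deadline of a successor,
so $D_i\setminus\{i\}\subseteq D_{i+1}$.
Along an edge from $(i,p)$ to $(i+1,p')$ we have $i<d(i+1,p')\le d(i,p)$. Hence
\begin{equation}
H(i,p)\subseteq H(i+1,p'). \label{eq:grow}
\end{equation}
If both sets have $k$ elements, their minima agree, that is, $m_k(i)=m_k(i+1)$.

Now let $\sigma$ satisfy $c;\omega$ and violate $\iota$, and let $k$ be the unique index with $\alpha_k$.
As $c;\iota\models\iota$, the run of $c$ is finite.
It ends at a position $\ell\ge1$ where $\omega$ holds and $\iota$ fails.
It gives a path $(0,p_0),\dots,(\ell,p_\ell)$ with $p_0\in Q_0$, in which $p_\ell\in Q_0$ can be chosen freely.
Choose it with $d(\ell,p_\ell)=d(\ell)$ and put $k'=|H(\ell,p_\ell)|$.
Then $\alpha_{k'}$ holds on $\sigma^\ell$.
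From $d(0,p_0)\le d(0)$ and~\eqref{eq:grow} we get
\[ k\le|H(0,p_0)|\le\dots\le|H(\ell,p_\ell)|=k'. \]
If $k'>k$, the second conjunct of $\strat(\omega)$ fails for $k$.
If $k'=k$, then $\phi_k$ holds at $0,\dots,\ell-1$ and the third conjunct fails.
For all other indices the first conjunct fails.
So $\sigma$ violates $\strat(\omega)$. \qed
\end{proof}

\begin{theorem}[Exact Weakest Preconditions]
\label{thm:exact}
Every program $\kappa$ with guarded loops has a stratified annotation,
with at most $n$ strata for a loop with $n$ actions,
such that for all contracts $\psi$ the formula $\pre{\kappa}{\psi}$ is defined and
\[ \pre{\kappa}{\psi}\equiv(\kappa\Rightarrow\psi). \]
\end{theorem}
\begin{proof}
The recursion meets each loop with one fixed continuation, say as $L=\ITER{c};\kappa'$.
Apply Lemma~\ref{lem:finite} to $\iota=L$ and $R(\sigma)=T(\sigma_0,\sigma_1)$.
Its assumptions hold because $c;L\models L$ and an infinite path is an infinite run.
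The theorem then follows by induction on programs.
Rules \eqref{wp:stop}--\eqref{wp:atom} preserve exactness.
The premises of~\eqref{wp:iter} are valid by induction, $\kappa'\models L$ and the lemma,
and its value is $L\Rightarrow\psi$.

It remains to express the annotation by formulas.
Let $\widehat A=\exists\va.\ \va=\vx\land\nxt\step_A(\va,\vx)$,
and take a fresh flexible variable $y_q$ for each location $q$.
Let $N_q$ be $q$ if $q$ is a formula, $\widehat A\land\nxt y_{q'}$ if $q=A;q'$,
and $\bigvee_{q\to q'}y_{q'}$ otherwise.
Guardedness excludes silent cycles, so
$L\equiv\exists\vy.\ y_L\land\always\bigwedge_q(y_q\Rightarrow N_q)$.

The property $(q,q')\in R(\sigma)$ is expressed by a formula $R_{q,q'}$, which is some $\widehat A$ or $\false$.
For a fresh flexible $g$, the formula
\[ F_p=\forall\vy.\ \Big(y_p\land\always\!\!\bigwedge_{q,q'\in Q}\!\!(y_q\land R_{q,q'}\Rightarrow\nxt y_{q'})\Big)
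   \Rightarrow\eventually\Big(g\land\bigvee_{q\in Q}y_q\Big) \]
says that $g$ holds at some position $\le d(0,p)$.
The formula $g\lor\nxt F_p$ says the same for $d(1,p)$.
If $F,F'$ are these formulas for $d,d'$, then $\forall g.\ F\Rightarrow F'$ expresses $d\le d'$,
and $\exists g.\ \eventually g\land\lnot F$ expresses $d<\infty$. \qed
\end{proof}

These annotations use flexible quantifiers.
Exactness cannot be had in plain LTL, which cannot express the traces of $\ITER{c_2};\false$~\cite{wolper}.
For a given plain contract, however, we can add edges to the graph that the contract does not notice.
This removes the modular counting without adding vertices.

\begin{theorem}[Completeness of Plain Annotations]
\label{thm:plain}
Let $\mathfrak A$ be finite, with a constant for each element.
Let $\kappa$ have guarded loops and end in a plain formula, and let $\psi$ be plain.
Then $\kappa\models\psi$ iff this has a stratified proof in which all $\alpha_k,\phi_k$ are plain
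and a loop with $n$ actions has at most $n$ strata.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}.
For the other we use two classical results, see~\cite{diekert}.
A language of finite words recognized by a finite aperiodic monoid is definable in $\mathrm{FO}[<]$
(Sch\"utzenberger, McNaughton and Papert).
Every $\mathrm{FO}[<]$ sentence on infinite words over a finite alphabet
is equivalent to an LTL formula with $\circ$ and $\mathcal U$ (Kamp; Gabbay, Pnueli, Shelah and Stavi).

We may take all $\step_A$ to be quantifier-free.
We maintain that in every call $\pre{\kappa'}{\psi'}$ the contract is plain and $\kappa'\models\psi'$.
Rules \eqref{wp:choice}--\eqref{wp:atom} preserve this, and it makes~\eqref{wp:stop} valid.
Treat the loops in the order in which they begin in the program text.
The contracts that reach a loop $L=\ITER{c};\kappa'$ depend only on annotations chosen earlier.
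Let $\chi$ be the conjunction of all their instances with constants for the rigid variables, so $L\models\chi$.
It suffices to apply Lemma~\ref{lem:finite} to a plain $\iota$ with $L\models\iota\models\chi$,
and to a cover whose statements about deadlines are plain.

\emph{The formula $\iota$.}
The \emph{type} of $\sigma$ consists of the values in $\sigma_0$ of the variables of $c$ and $\chi$,
and of the set of subformulas of $\chi$ true on $\sigma$.
There are finitely many types, each defined by a plain formula.
A \emph{transition} is a pair formed by the types of some $\sigma$ and of $\sigma^1$.
A sequence of types is \emph{fair} if, for each subformula $\theta\until\eta$,
infinitely many of its members contain $\eta$ or omit $\theta\until\eta$.
Induction on subformulas gives the usual tableau properties~\cite{vw}:
\begin{itemize}
\item[(T1)] The type of $\sigma$ is determined by $\sigma_0$ and the type of $\sigma^1$.
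\item[(T2)] The sequences of types of the suffixes of a trace are exactly the fair sequences that follow transitions.
\end{itemize}
Let $\iota$ say that the trace has the type of some trace of $L$.
It is plain, and $L\models\iota\models\chi$.
To see $c;\iota\models\iota$, note first that a trace on which $c$ runs forever satisfies $L$.
If $c$ ends at $\ell$ and $\sigma^\ell$ has the type of a trace $\rho$ of $L$,
then $\sigma_0\dots\sigma_{\ell-1}\rho$ satisfies $L$, and it has the type of $\sigma$ by~(T1).

\emph{The cover.}
Types contain the relevant values, so $T(t,t')$ is defined for types $t,t'$.
We compose relations from left to right.
Let $Z_t$ be the union of the products $T(t_0,t_1)\cdots T(t_{m-1},t_m)$
over all cycles of transitions with $t_0=t_m=t$ and $m\ge0$.
It is reflexive and transitive. Put
\[ R(t,t')=Z_t\ T(t,t')\ Z_{t'}, \]
and let $R(\sigma)$ be this relation for the types of $\sigma$ and $\sigma^1$.
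Take an infinite path from $\{0\}\times Q_0$ in the graph of $\sigma$,
and expand each use of some $Z_t$ into a cycle.
This inserts finite cycles into the sequence of types of $\sigma$.
All original members are kept, so the new sequence is fair.
By (T2) it belongs to a trace $\rho$, which has the type of $\sigma$.
The expanded path is an infinite run of the loop on $\rho$.
Hence $\sigma$ satisfies $\iota$, and Lemma~\ref{lem:finite} applies.

\emph{Definability.}
Map a transition $(t,t')$ to the relation $\{((t,p),(t',p'))\mid(p,p')\in R(t,t')\}$,
and extend this to a monoid morphism $h$ on words of transitions.
We claim $h(w)^2\subseteq h(w)$.
This is clear if $w$ is empty or $h(w)^2=\emptyset$.
Otherwise $w$ is a cycle at some type $t$, and $h(w)$ is a copy of a relation $Y$ on $Q$.
Expanding cycles as above shows $Y\subseteq Z_t$.
The last factor of $Y$ is $Z_t$, so $YY\subseteq YZ_t=Y$, as claimed.
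The powers of $h(w)$ thus decrease and become constant.
So the image of $h$ is aperiodic.

For $j>i$, whether $d(i,p)\ge j$ depends only on the image under $h$ of the transitions between positions $i$ and $j$.
It is therefore an $\mathrm{FO}[<]$ property of $i,j$ in the word of transitions of $\sigma$.
Consequently the statements $d\le d'$ and $d<\infty$ are $\mathrm{FO}[<]$ sentences.
Translate them to LTL and replace each letter $(t,t')$ by the plain formula $t\land\nxt t'$. \qed
\end{proof}

\section{First-Order Verification Conditions}
\label{sec:fo}

So far, verification conditions were only required to be valid.
We now ask that a first-order prover can establish them while treating temporal subformulas as uninterpreted predicates.

\begin{definition}[Elementary Formula]
The \emph{skeleton} of a first-order temporal formula is obtained as follows.
Each outermost subformula with main operator $\circ$ or $\mathcal U$
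becomes a predicate symbol applied to the list of its free occurrences of rigid variables.
The symbol is determined by the subformula with these occurrences left blank, up to bound renaming.
The remaining flexible variables become constants.
A formula $\Phi$ is \emph{elementary}, written $\vdash\Phi$,
if its skeleton follows in first-order logic from the theory of $\mathfrak A$
and the skeletons of the universally closed instances of
\begin{align}
\theta\until\eta &\ \Leftrightarrow\ \eta\lor(\theta\xuntil\eta), \label{ax:unfold}\\
\theta\until\eta &\ \Rightarrow\ \eventually\eta. \label{ax:event}
\end{align}
\end{definition}
Elementary formulas are valid.
No induction over the new predicates is available.

\begin{lemma}[Unfolding of Elementary Formulas]
\label{lem:partial}
If $\vdash\Phi$ then $\vdash\partial\Phi$.
\end{lemma}
\begin{proof}
On skeletons, $\partial$ substitutes $\va$ for the constants $\vx$ and formulas for the new predicates.
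This preserves first-order consequence and leaves the theory of $\mathfrak A$ unchanged.
It turns~\eqref{ax:unfold} into a tautology.
It turns~\eqref{ax:event} into
$\partial\eta\lor(\partial\theta\land(\theta\until\eta))\Rightarrow\partial\eta\lor\eventually\eta$,
which follows from~\eqref{ax:event}. \qed
\end{proof}

We first reduce the annotation of nested loops to conditions on single moves.
Read $\beta_{q,s}$ below as saying that a counterexample of stratum $s$ continues from location $q$.

\begin{definition}[Local Certificate]
A \emph{local certificate} for $\kappa$ consists of strata with an order $\prec$, as in a stratification,
and first-order formulas $\phi_s$ and $\beta_{q,s}$ for the locations $q$ of $\kappa$, such that
\begin{itemize}
\item[(L1)] $\vdash\beta_{q,s}\Rightarrow\eventually\lnot\phi_s$;
\item[(L2)] $\vdash\beta_{q,s}\Rightarrow\beta_{q',s}$ if $q\to q'$ is silent;
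\item[(L3)] $\vdash\step_A(\va,\vx)\land\partial\beta_{q,s}\Rightarrow
  (\partial\phi_s\land\beta_{q',s})\lor\exists s'\prec s.\ \beta_{q',s'}$ if $q=A;q'$;
\item[(L4)] $\vdash\beta_{q,s}\Rightarrow\lnot q$ if $q$ is a formula.
\end{itemize}
\end{definition}

\begin{lemma}[Annotations from Certificates]
\label{lem:cert}
A local certificate for $\kappa$ determines a stratified first-order annotation such that,
whenever $\vdash\lnot\psi\Rightarrow\exists s.\,\beta_{\kappa,s}$,
all verification conditions of $\pre{\kappa}{\psi}$ are elementary.
\end{lemma}
\begin{proof}
By induction on $\kappa$.
Rule~\eqref{wp:stop} is covered by (L4).
Rules \eqref{wp:choice} and~\eqref{wp:seq} preserve the assumption on $\psi$ by (L2),
and rule~\eqref{wp:atom} does so by Lemma~\ref{lem:partial} and (L3).

At $L=\ITER{c};\kappa'$ take $\alpha_s=\beta_{L,s}$.
By (L1), $\vdash\lnot\iota_s\Leftrightarrow\beta_{L,s}$.
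Hence $\vdash\iota\Rightarrow\psi$, and by (L2) the induction applies to $\pre{\kappa'}{\iota}$.
For the remaining premise we build a certificate for $c;\omega$ that carries the hypothesis along. Put
\begin{align*}
E_s &= \eventually(\omega\land\exists s'\prec s.\ \lnot\iota_{s'}),
\qquad W_s=\phi_s\until(\alpha_s\land\omega),\\
K_s &= \exists s_0.\ \lnot E_{s_0}\land\big(s\prec s_0\lor(s=s_0\land\lnot W_{s_0})\big),\\
K^+_s &= \exists s_0.\ \lnot\nxt E_{s_0}\land
   \big(s\prec s_0\lor(s=s_0\land\lnot(\phi_{s_0}\land\nxt W_{s_0}))\big).
\end{align*}
The following formulas are elementary, the first two by~\eqref{ax:unfold},
the third by transitivity of $\prec$, and the last by taking $s_0=s$:
\begin{align}
&K_s\Rightarrow K_s^+ \label{k1}\\
&K_s\land\beta_{L,s}\Rightarrow\lnot\omega \label{k2}\\
&\partial K_s^+\Rightarrow(\partial\phi_s\Rightarrow K_s)\land\forall s'\prec s.\ K_{s'} \label{k3}\\
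&\strat(\omega)\Rightarrow\exists s.\ \beta_{L,s}\land K_s^+. \label{k4}
\end{align}
For a location $q$ of $c;\omega$, let $\hat q$ be the location of $L$ obtained by replacing the final $\omega$ by $L$. Define
\[ \beta'_{q,s}=\begin{cases}
\beta_{\hat q,s}\land K_s & \text{if $\omega$ is silently reachable from $q$,}\\
\beta_{\hat q,s}\land K^+_s & \text{otherwise.}\end{cases} \]
Condition (L1) is inherited.
A silent move never leads from the second case to the first, so \eqref{k1} gives (L2).
A location that begins with an action is in the second case, so \eqref{k3} and~\eqref{k1} give (L3).
Condition (L4) is~\eqref{k2}.
By guardedness $c;\omega$ is in the second case.
So \eqref{k4} and (L2) for $L\to c;L$ show that the induction applies to
$\pre{c;\omega}{\strat(\omega)\Rightarrow\iota}$.

The certificate used at a loop depends only on the loops enclosing it, so each loop receives one annotation. \qed
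\end{proof}

\begin{theorem}[Completeness Relative to Arithmetic]
\label{thm:fo}
Let $\mathfrak A=(\mathbb N,0,1,+,\cdot,<)$, let $\kappa=c;\false$ have guarded loops, and let $\psi$ be first-order.
Then $\kappa\models\psi$ iff there is a stratified first-order annotation
for which all verification conditions of $\pre{\kappa}{\psi}$ are elementary.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}.
Assume $\kappa\models\psi$.
We construct a local certificate whose strata are finite attempts to justify a counterexample.
Let $\vx$ list the flexible variables of $c$ and $\psi$, and let $\vb$ list the rigid variables of $\psi$.
Finite sets and finite sequences of states are coded by numbers.

\emph{Evaluation after a prefix.}
For each subformula $\theta$ of $\psi$ we define a formula $[\theta](v,t)$.
For $t\le|v|$ it says of $\sigma$ that $\theta$ holds at position $t$ of $v\sigma$.
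For atomic $P$ it evaluates $P$ in entry $t$ of the sequence $v\vx$.
It commutes with $\lnot$, $\land$ and $\exists$. Further,
\[ [\nxt\theta](v,t)=\big(t<|v|\land[\theta](v,t+1)\big)\lor\big(t=|v|\land\nxt\theta\big), \]
and for $\chi=\theta\until\eta$,
\begin{align*}
\Done_\chi(v,t) &= \exists j\in[t,|v|).\ [\eta](v,j)\land\forall i\in[t,j).\ [\theta](v,i),\\
[\chi](v,t) &= \Done_\chi(v,t)\lor\big(\chi\land\forall i\in[t,|v|).\ [\theta](v,i)\big).
\end{align*}
Under the premise $t\le|v|$ we have
\begin{align}
&\vdash[\theta](v,|v|)\Leftrightarrow\theta \label{e1}\\
&\vdash\partial[\theta](v,t)\Leftrightarrow[\theta](v\va,t) \label{e2}\\
&\vdash\partial\Done_\chi(v,t)\lor\big([\chi](v\va,t)\land\partial\eta\big)
   \Rightarrow\Done_\chi(v\va,t). \label{e3}
\end{align}
The first two are proved by induction on $\theta$, and \eqref{e1} is immediate.
In~\eqref{e2}, the case $\nxt\theta$ uses the induction hypothesis for $t<|v|$ and \eqref{e1} for $t=|v|$.
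For $\chi=\theta\until\eta$, Lemma~\ref{lem:partial}, \eqref{e1} and the induction hypothesis give
$\vdash\partial\eta\Leftrightarrow[\eta](v\va,|v|)$, and likewise for $\theta$.
So in $\partial\chi=\partial\eta\lor(\partial\theta\land\chi)$
the first disjunct supplies the case $j=|v|$ of $\Done_\chi(v\va,t)$,
and the second extends the range of $i$ by $|v|$.
Formula~\eqref{e3} follows from~\eqref{e2}, with the old witness $j$ or with $j=|v|$.

\emph{The order.}
Let the arithmetical formula $\Reach_q(v,\vx)$ say that
some run from $\kappa$ to $q$ executes $|v|$ actions along the states $v\vx$.
A \emph{history} is a prefix of such a sequence $v\vx$.
A \emph{fact} $(\pm,\theta,\vb,t)$ asserts that the subformula $\theta$ is true or false at position $t$ for the values $\vb$.
A \emph{task} is a pair $(f,m)$ of a fact and a number.
Its \emph{answers} on a history $w$ are the following sets of facts.
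\begin{center}
\begin{tabular}{@{}l@{\quad}l@{}}
\toprule
fact $f$ & answers\\
\midrule
$(\pm,P,\vb,t)$ & $\emptyset$, provided that $t<|w|$ and the fact is true in $w_t$\\
$(\pm,\lnot\theta,\vb,t)$ & $\{(\mp,\theta,\vb,t)\}$\\
$(+,\theta\land\eta,\vb,t)$ & $\{(+,\theta,\vb,t),(+,\eta,\vb,t)\}$\\
$(-,\theta\land\eta,\vb,t)$ & $\{(-,\theta,\vb,t)\}$ or $\{(-,\eta,\vb,t)\}$\\
$(+,\exists z.\,\theta,\vb,t)$ & $\{(+,\theta,\vb[z\mapsto e],t)\}$ for any $e$\\
$(-,\exists z.\,\theta,\vb,t)$ & $\{(-,\theta,\vb[z\mapsto m],t)\}$\\
$(\pm,\nxt\theta,\vb,t)$ & $\{(\pm,\theta,\vb,t+1)\}$\\
$(+,\theta\until\eta,\vb,t)$ & $\{(+,\eta,\vb,j)\}\cup\{(+,\theta,\vb,i)\mid t\le i<j\}$ for any $j\ge t$\\
$(-,\theta\until\eta,\vb,t)$ & $\emptyset$ if $m<t$; otherwise $\{(-,\eta,\vb,m)\}$\\
 & or $\{(-,\theta,\vb,i)\}$ for any $i\in[t,m)$\\
\bottomrule
\end{tabular}
\end{center}
Fix a computable enumeration $(f_\ell,m_\ell)$ with $m_\ell\le\ell$ that lists every task infinitely often.
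Let $f^*=(-,\psi,\overline 0,0)$.
A \emph{node} $\nu=(u,\Gamma,\ell)$ consists of a history $u$,
a finite set $\Gamma\ni f^*$ of facts with positions $\le|u|$, and a number $\ell\le|u|$.
A \emph{child} of $\nu$ is a node $(w,\Gamma\cup\Delta,\ell+1)$ in which $w$ properly extends $u$,
and $\Delta$ is an answer to $(f_\ell,m_\ell)$ on $w$ if $f_\ell\in\Gamma$, and is empty otherwise.

There is no infinite chain of children.
Its histories would converge to a trace $\rho$, which has an infinite run of $\kappa$ by K\"onig's lemma.
Each fact in the chain would be answered for every $m$.
By induction on formulas, all these facts would be true on $\rho$.
They include $f^*$, which contradicts $\kappa\models\psi$.

The strata are the triples $(k,\nu,\vb)$, where $k$ is $0$ or an until-subformula of $\psi$.
Let $(k',\nu',\vb')\prec(k,\nu,\vb)$ iff $\nu'$ is a proper descendant of the node $\nu$.
This order is arithmetical, transitive and well-founded.

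\emph{The certificate.}
For $\nu=(u,\Gamma,\ell)$ let $G_q(\nu,v)$ say that $\nu$ is a node,
that $v$ extends $u$, that $\Reach_q(v,\vx)$ holds, and that
\[ \bigwedge\nolimits_\theta\ \forall\vb,t.\
   \big((+,\theta,\vb,t)\in\Gamma\Rightarrow[\theta](v,t)\big)\land
   \big((-,\theta,\vb,t)\in\Gamma\Rightarrow\lnot[\theta](v,t)\big). \]
For an until-subformula $\chi$, say that $\nu$ \emph{awaits} $(\chi,\vb,t)$ if $f_\ell=(+,\chi,\vb,t)\in\Gamma$.
A node awaits at most one triple.
Let $\Ready(\nu,v)$ say that $\Done_\chi(v,t)$ holds for this triple, if there is one.
For $k=0$ and for $k=\chi=\theta\until\eta$ put
\begin{align*}
\phi_0&=\false, & \beta_{q,0}(\nu,\vb)&=\exists v.\ G_q(\nu,v)\land\Ready(\nu,v),\\
\phi_\chi&=\lnot\eta, & \beta_{q,\chi}(\nu,\vb)&=\eventually\eta\land\exists v,t.\ G_q(\nu,v)\land\nu\text{ awaits }(\chi,\vb,t).
\end{align*}
Three implications are elementary:
\begin{align}
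&G_q(\nu,v)\Rightarrow\textstyle\bigvee_k\exists\vb.\ \beta_{q,k}(\nu,\vb) \label{g1}\\
&\step_A(\va,\vx)\land\partial G_{A;q}(\nu,v)\Rightarrow G_q(\nu,v\va) \label{g2}\\
&G_q(\nu,w)\land\Ready(\nu,w)\land|w|>|u|\Rightarrow
   \exists\nu'\text{ child of }\nu.\ G_q(\nu',w). \label{g3}
\end{align}
For~\eqref{g1} take $k=0$ if $\Ready(\nu,v)$.
Otherwise the awaited triple satisfies $[\chi](v,t)\land\lnot\Done_\chi(v,t)$.
This gives $\chi$, and then $\eventually\eta$ by~\eqref{ax:event}.
Implication~\eqref{g2} follows from~\eqref{e2}.

For~\eqref{g3} we take the history $w$, and if $f_\ell\in\Gamma$ we need an answer
whose facts hold in the sense of $[\,\cdot\,](w,\cdot)$.
Both $m_\ell$ and the position $t$ of $f_\ell$ are at most $|u|$, hence less than $|w|$.
For atoms, connectives, quantifiers and $\circ$, the definition of $[\,\cdot\,]$ thus provides an answer.
For a positive until it is provided by $\Ready$.
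For a negative until with $m_\ell\ge t$, instantiate $\lnot\Done_\chi(w,t)$ with $j=m_\ell$.
In each case the positions in $\Delta$ are at most $|w|$.
The set $\Delta$ is defined arithmetically from finitely many witnesses,
so the existence of a code for $\Gamma\cup\Delta$ follows from the theory of $\mathfrak A$ alone.

Conditions (L1), (L2) and (L4) are immediate.
For (L3), assume $\step_A(\va,\vx)\land\partial\beta_{A;q,k}(\nu,\vb)$ with witness $v$.
By~\eqref{g2} we have $G_q(\nu,v\va)$.
If $k=0$, or if $k=\theta\until\eta$ and $\partial\eta$ holds, then \eqref{e3} gives $\Ready(\nu,v\va)$.
Now \eqref{g3} and~\eqref{g1} give $\beta_{q,s'}$ for a lower stratum $s'$.
In the remaining case $\partial\phi_k=\lnot\partial\eta$ holds.
Then $\partial\eventually\eta$ yields $\eventually\eta$, and so $\beta_{q,k}(\nu,\vb)$.

Finally, \eqref{e1} gives $\vdash\lnot\psi\Rightarrow G_\kappa((\varepsilon,\{f^*\},0),\varepsilon)$.
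By~\eqref{g1}, Lemma~\ref{lem:cert} applies. \qed
\end{proof}

\begin{remark}
Some side condition beyond arithmetic truth, here well-foundedness, is unavoidable for the usual reason of complexity (cf.~\cite{abadi}).
On $\ITER{x\coloneqq x+1};\false$ started with $x=0$,
the formula $\eventually(x=a\land y=b)$ describes the graph of an arbitrary function.
So correctness for first-order contracts is $\Pi^1_1$-hard.
With one flexible existential quantifier it is $\Pi^1_2$-hard.
The existence of a finite proof with arithmetical and well-foundedness side conditions is only $\Pi^1_1$,
so Theorem~\ref{thm:fo} does not extend to such contracts.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

We return to the loops of Example~\ref{ex:reset}.
The arguments use only $\iota\models\psi$ and~\eqref{eq:step},
which is the premise of the correctness lemma for iterations in~\cite{ernst}.
They therefore apply to the rules as formulated there, too.
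Annotations may be arbitrary trace properties, and two data values suffice.

Let $N>n$ be coprime to $n$.
Then $\ITER{c_n};\false$ is correct for $\psi=\nxtn{n(N-1)}(x=0)$.
Let $\sigma$ have $x=1$ at the positions congruent to $-n$ modulo $N$ and $x=0$ elsewhere, with all other variables constant.
It violates $\psi$.
We identify its $N$ suffixes with residues modulo $N$, and sets of residues with trace properties.
The residues with $x=0$ form the set $B=\{0,n,\dots,(N-2)n\}$.
For $j\le N-3$, an iteration leads from $jn$ to $(j+1)n$.
Any proof $\iota,\hyp$ of $\psi$ has the following properties.
\begin{itemize}
\item[(P1)] All members of $B$ violate $\iota$, since $\iota\models\psi$ and $c_n;\iota\models\iota$.
\item[(P2)] If $j\le N-3$ and $(j+1)n\in\tau$, then $\hyp(\tau)$ fails at $jn$, by~\eqref{eq:step}.
\item[(P3)] If $\tau\subseteq B$, then every instance of $\mathcal M(\tau)$ holds on $B$,
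since all members of $B$ begin with the same state.
\end{itemize}
For any bracketing of $\hyp=\hyp_1\triangleright\dots\triangleright\hyp_r$, expanding the definition gives
\begin{equation}
\hyp(\tau)=\bigwedge\nolimits_{j}\hyp_j(\tau_{j-1}),
\qquad\text{where }\tau_0=\tau\text{ and }\tau_j=\tau_{j-1}\land\hyp_j(\tau_{j-1}). \label{eq:stack}
\end{equation}

\begin{theorem}[Incompleteness of $\mathcal M$, $\mathcal C$ and $\mathcal I$]
\label{thm:library}
The true statement $\ITER{c_3};\false\models\nxtn{9}(x=0)$
has no proof whose hypothesis is composed from $\mathcal M$, $\mathcal C$ and $\mathcal I$.
This holds even if each member of the composition uses its own equivalent form of $\iota$.
\end{theorem}
\begin{proof}
Take $n=3$ and $N=4$.
Then $B=\{0,3,2\}$, and iterations lead from $0$ to $3$ and from $3$ to $2$.
By (P2), the sequence $\tau_j$ in~\eqref{eq:stack} must remove $0$ when started from $\{0,3\}$,
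and it must remove $3$ when started from $\{2,3\}$.

By (P3), a member $\mathcal M$ removes nothing.
On traces that violate $\iota$, a member $\mathcal C$ or $\mathcal I$ is equivalent to
$\lnot(\phi\xuntil(\alpha\land\tau))$ for some $\alpha,\phi$ with $\iota\equiv(\alpha\Rightarrow\always\phi)$.
By (P1), $\alpha$ holds on $B$ and $\phi$ fails at some residue.
Such a member removes $i$ from a subset of $B$ iff
$\phi$ holds from $i$ up to, but excluding, the next position in that subset.
As $\phi$ fails somewhere, it never removes all elements.
In particular it preserves singletons.

Consider the first member that changes one of the two sets.
If $\phi$ holds at $3$, it turns $\{0,3\}$ into $\{0\}$, and $0$ is never removed.
If $\phi$ holds at $2$, it turns $\{2,3\}$ into $\{3\}$, and $3$ is never removed.
So $\phi$ fails at $2$ and at $3$.
But each of the four possible removals needs $\phi$ at $2$ or at $3$.
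Hence the member changes neither set, a contradiction. \qed
\end{proof}
Only the failure of the contract on $\sigma$ was used.
The theorem therefore also holds for the liveness contract
$\always\eventually\bigwedge_{j=0}^{3}\nxtn{3j}(x=0)$.

\begin{theorem}[Number of Strata]
\label{thm:lower}
For $n\ge1$, every stratified proof of $\ITER{c_n};\false\models\nxtn{n^3}(x=0)$ has at least $n$ strata.
This remains true if $\strat$ is composed with any number of hypotheses $\mathcal M$.
\end{theorem}
\begin{proof}
Take $N=n^2+1$ and suppose that there are finitely many strata, say $r$.
By (P3) and~\eqref{eq:stack}, $\hyp(\tau)$ and $\strat(\tau)$ agree on $B$ for $\tau\subseteq B$.
We choose strata $s_0,\dots,s_{N-2}$ such that $\iota_{s_j}$ fails at $jn$.
The first exists by (P1).
Given $s_j$ with $j\le N-3$, apply (P2) to $\tau=\{(j+1)n\}$.
If the second conjunct of $\strat(\tau)$ fails for $s_j$,
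then a lower claim fails at $(j+1)n$, and we take it as $s_{j+1}$.
Otherwise the third conjunct fails.
Then $\phi_{s_j}$ holds at the $n$ positions of this iteration, and $\alpha_{s_j}$ holds at $(j+1)n$.
Since $\phi_{s_j}$ fails at some residue, we can take $s_{j+1}=s_j$.

At most $r-1$ of these $N-2$ steps descend.
A stretch of $\ell$ steps within one stratum $s$ makes $\phi_s$ true at $\ell n$ consecutive positions.
Hence $\ell n\le N-1$, that is, $\ell\le n$.
Altogether $n^2-1\le(r-1)+rn$, so $r\ge n^2/(n+1)>n-1$. \qed
\end{proof}

\begin{corollary}[Optimality]
For guarded loops with $n$ actions,
$n$ is the least number of strata for which Theorem~\ref{thm:exact} holds,
and the least for which Theorem~\ref{thm:plain} holds.
\end{corollary}

\section{Related Work}
\label{sec:related}

The calculus, the notion of a hypothesis and the soundness argument are due to Ernst~\cite{ernst}.
He takes the coinduction principle for $\Box$ from Beckert and Bruns~\cite{beckert}
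and the use of placeholders from Gurov and H\"ahnle~\cite{gurov}.
Theorem~\ref{thm:library} does not contradict his completeness result, which may choose any hypothesis.
It shows that the choice has to leave the three principles he defines.
Theorem~\ref{thm:exact} shows that one fixed scheme is enough.

Ordering temporal claims and using lower ones as lemmas is an old idea.
It appears in the proof lattices of Owicki and Lamport~\cite{owicki}
and in the well-founded rules of Manna and Pnueli~\cite{manna}.
The latter are complete relative to assertional reasoning,
for properties in normal forms with past operators and for transition systems whose state includes the control location.
Apt and Delporte-Gallet~\cite{apt} give a syntax-directed, arithmetically complete system
for a class of liveness properties of while programs.
Our annotations refer only to the future of a trace and do not see the control location.
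This is what makes Example~\ref{ex:reset} difficult.

That well-founded ranks suffice for very expressive specifications is known.
Vardi~\cite{vardi} ranks the product of a program with a recursive automaton,
and the tree of attempts in Theorem~\ref{thm:fo} combines this idea with the usual construction of Hintikka sets.
Lotan et al.~\cite{lotan} reduce first-order LTL to termination, soundly and completely, by adding prophecy timers.
Their states are first-order structures and thus more general than ours.
Their timer constraints for until correspond to \eqref{ax:unfold} and~\eqref{ax:event}.
Chatterjee et al.~\cite{chatterjee} give complete ranking witnesses on products with B\"uchi automata.
These methods extend the system before ranking it.
Theorem~\ref{thm:fo} leaves the program unchanged, keeps the annotations within the logic of the contract,
and guarantees that the verification conditions have first-order proofs.
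Other recent approaches include Zhang's labelled calculus for first-order process logic~\cite{zhang}
and the sound abstract interpretations for LTL of Wang and Cousot~\cite{wang}.

Carton and Michel~\cite{carton} and Preugschat and Wilke~\cite{preugschat}
construct backward deterministic automata.
The latter assign boundedly many values that compare the finite parts of a run graph,
and Lemma~\ref{lem:finite} adapts this to whole loop iterations.
Saturation as a means to remove counting is familiar from first-order separation~\cite{place}.
Our situation is simpler, since the contract already separates.
The point of Theorem~\ref{thm:plain} is that saturating with the cycles of the tableau adds only edges.
Ranking the product with the tableau would give a bound that depends on the contract and on the data.

\section{Conclusion}

For programs with guarded loops, stratified coinduction is the only hypothesis that the temporal weakest precondition calculus needs.
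One stratum per action gives exact weakest preconditions, and over finite data it gives plain LTL proofs of plain LTL contracts.
Fewer strata do not suffice, and neither do compositions of the three earlier principles.
Over arithmetic, for infinite runs and first-order contracts,
well-founded families of strata reduce the verification conditions to first-order reasoning.
It remains to determine how large plain annotations must be,
and how convenient stratified annotations are in a verification tool.

\end{document}
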